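# A sharp threshold and error estimates for Dirichlet boundary control of quasilinear elliptic equations of almost linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet control, with an $L^2$ control cost and bound constraints, of the equation $\operatorname{div}(a(|\nabla y|)\nabla y)=0$ in a convex polygon or polyhedron. The equation is nondegenerate, and $b(s)=sa'(s)/a(s)$ tends monotonically to zero for large $s$. We prove that the behavior of the problem is decided by the integral $\mathcal D(s)=\int_s^\infty b(\tau)^2\,d\tau/\tau$. If it is finite, optimal controls exist, and linear finite elements on quasi-uniform nonobtuse meshes approximate the optimal value with error $O(h^\theta+\mathcal D(h^{-\theta}))$ for some $\theta>0$. This order is attained in examples. If the integral is infinite, the control cost has no influence on the limit states, and the discrete optimal controls converge to a constant. The same condition is necessary and sufficient for Fatou's theorem to hold for these equations.

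**Key words.** Dirichlet control, quasilinear elliptic equation, square Dini condition, Fatou theorem, finite elements, error estimates

**AMS subject classifications.** 49J20, 49M25, 65N15, 65N30, 35J62, 35J67

## 1. Introduction

This paper is concerned with Dirichlet control of an elliptic equation whose diffusion coefficient depends on the gradient of the state. The control is subject to bounds and is penalized in $L^2(\Gamma)$. We determine how much nonlinearity this formulation tolerates, and we study its standard discretization.

For semilinear equations in convex polygons, Casas and Raymond [6] proved an error estimate of order $h^{1-1/p}$ for the controls. Their analysis rests on splitting the state into the harmonic extension of the control and a remainder that vanishes on the boundary. Further estimates were obtained by Deckelnick, Günther, and Hinze [8], May, Rannacher, and Vexler [15], Apel, Mateos, Pfefferer, and Rösch [3], and Pfefferer and Vexler [16]. In all these works the principal part is linear. Quasilinear equations have been treated with distributed or Neumann controls; see Casas and Fernández [5], Casas and Tröltzsch [7], and Casas and Dhamo [4]. Such controls produce states of finite energy, whereas bounded Dirichlet controls need not.

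Potential theory shows that the difficulty is real. For $p\ne2$, Wolff [17] and Lewis [12] constructed bounded $p$-harmonic functions in a half-plane that have boundary limits almost nowhere; see also Llorente, Manfredi, and Wu [14] and Akman, Lewis, and Vogel [1], [2]. We study the range between these examples and the Laplacian: the local growth exponent $2+b(s)$ tends monotonically to $2$. Under the hypotheses of sections 2 and 3, the dividing line is
$$\int_1^\infty b(s)^2\,\frac{ds}{s}<\infty .\tag{D}$$
For example, (D) holds for $a(s)=\log(e+s)$, although this coefficient is unbounded. For $a(s)=\exp(\log^q(e+s))$ with $0<q<1$, it holds exactly when $q<1/2$.

Under (D), the splitting of [6] survives, optimal controls exist, and the discretization converges, with an error estimate for the optimal value (Theorems 5.1 and 6.1). If (D) fails, any admissible state can be approximated by changing any continuous admissible control on a set of arbitrarily small measure (Theorem 8.1). Together these results characterize the validity of Fatou's theorem (Corollary 8.2).

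For monotone cost integrands and slowly decaying $\mathcal D$, we also prove lower bounds, provided that the optimal controls are positive and inactive on a set of positive measure (Theorem 9.1). In particular, for $a(s)=\log(e+s)$ there are problems whose control error is at least $c|\log h|^{-1/2}$. We do not prove an upper rate for the control error, and we do not include lower order terms in the equation.

Condition (D) is reminiscent of the square Dini condition of Fabes, Jerison, and Kenig [10], which concerns the spatial continuity of the coefficients of linear equations. The use of gap series and stopping in sections 7 and 8 goes back to Wolff [17]. His construction repeats one profile, which shifts the boundary mean by a fixed amount. Here the shift produced by a single profile tends to zero at small scales, and the contributions of many interacting scales must be added without loss. Distance-weighted energy estimates for discrete harmonic functions appear in [16].

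Sections 2 and 3 introduce the continuous and discrete problems. Section 4 contains weighted estimates common to both. Sections 5 and 6 treat the case (D). In section 7 we construct oscillating controls, which yield the necessity of (D) in section 8 and the lower bounds in section 9.

## 2. The control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polygon or polyhedron containing the origin. Its boundary is $\Gamma$, and $\rho=\operatorname{dist}(\cdot,\Gamma)$. Let $\alpha<\beta$, $N>0$, and $U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$. With $A(\xi)=a(|\xi|)\xi$, the state equation is
$$\operatorname{div}A(\nabla y_u)=0\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma.$$
At first it is meaningful only for continuous data, so we formulate the problem as
$$\text{(P)}\qquad \inf\ J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2,\qquad u\in U^{ad}\cap C(\Gamma).$$
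The following hypotheses are in force throughout.

(A1) The function $a\in C^1([0,\infty))$ is positive, and $b(s)=sa'(s)/a(s)>-1$. Moreover, $b(s)\to0$ as $s\to\infty$, and $|b|$ is nonincreasing on some interval $[s_0,\infty)$.

(A2) The function $L:\Omega\times[\alpha,\beta]\to\mathbb R$ is measurable in $x$, $L(\cdot,\alpha)\in L^1(\Omega)$, and $|L(x,y_1)-L(x,y_2)|\le\psi_L(x)|y_1-y_2|$ with $\psi_L\in L^2(\Omega)$.

Fix $\kappa\in(0,1/2)$ with $\kappa\le1+b\le1/\kappa$, and put
$$G(s)=s^2a(s),\qquad \mathcal G(s)=\int_0^s\tau a(\tau)\,d\tau,\qquad \mathcal D(s)=\int_s^\infty b(\tau)^2\frac{d\tau}\tau .$$
The functions $G$ and $\mathcal G$ are comparable.

A *solution* is a $C^1$ function satisfying $\operatorname{div}A(\nabla y)=0$ in distributions. If $y$ is a solution, so are $-y$, $y+c$, and $\lambda^{-1}y(\lambda x)$. More generally, $\delta^{-1}y(x_0+\ell x)$ is a solution for the *rescaled coefficient* $a(\sigma\,\cdot)/a(\sigma)$ with $\sigma=\delta/\ell$, which has the same $\kappa$. We use two known facts.

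**(F1)** (Lieberman [13, Theorem 1.7 and Lemma 5.1].) There is $\gamma=\gamma(\kappa)\in(0,\kappa/2]$ with the following property. If $a(1)=1$, and $y\in W^{1,\mathcal G}(B_2)$ satisfies $|y|\le M$ and $|\operatorname{div}A(\nabla y)|\le M$, then $\|y\|_{C^{1,\gamma}(B_1)}\le C(\kappa,M)$. A solution in $B_{2R}$ satisfies, with $C=C(\kappa)$,
$$R\sup_{B_R}|\nabla y|+R^{1+\gamma}[\nabla y]_{\gamma,B_R}\le C\operatorname*{osc}_{B_{2R}}y,\qquad \sup_{B_R}G(|\nabla y|)\le \frac C{R^d}\int_{B_{2R}}G(|\nabla y|).$$

**(F2)** Sub- and supersolutions that are continuous up to the boundary obey the comparison principle in bounded open sets, since $A$ is strictly monotone. In a bounded convex domain, the Dirichlet problem with continuous data has a unique solution. It is obtained by minimizing $\int\mathcal G(|\nabla y|)$ for smooth data, using the barriers below, and approximating uniformly.

By (F1), the set $\mathcal Y$ of solutions in $\Omega$ with values in $[\alpha,\beta]$ is compact for locally uniform convergence.

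**Lemma 2.1.** *Let $O$ be an open subset of a half-ball with center $\xi$ and radius $R$. Let $y\in C(\bar O)$ be a solution in $O$, and let $l$ be affine with $|\nabla l|\le M/R$. If $y\le l+M|x-\xi|^2/R^2$ on $\partial O$, then $y\le l+C(\kappa)M|x-\xi|/R$ in $O$.*

*Proof.* Let $e_d$ be the inner normal of the flat side. Put $x_*=\xi-Re_d$, $m=d/\kappa^2$, and $w=l+CM(1-R^m|x-x_*|^{-m})$. Since $|x-x_*|^2\ge R^2+|x-\xi|^2$, a large $C$ gives $w\ge y$ on $\partial O$ and $\nabla w\ne0$. With $n=\nabla w/|\nabla w|$,
$$\operatorname{div}A(\nabla w)=a\operatorname{tr}[(I+b\,n\otimes n)D^2w]\le0,$$
because $\kappa(m+1)>(d-1)/\kappa$. Now apply (F2). ∎

Combining the lemma with (F1), we get $|\nabla y_v|\le C\|v\|_{C^2(\mathbb R^d)}$ for smooth $v$. The same argument applies locally near a flat piece of boundary.

**Lemma 2.2.** *Let $y\in\mathcal Y$, $0<t\le1/2$, and $u^t(\xi)=y((1-t)\xi)$. Then $u^t\in U^{ad}$, $\|u^t\|_{W^{1,\infty}(\Gamma)}\le C/t$, and $\|y_{u^t}-y\|_{L^2(\Omega)}\le Ct^{1/2}$.*

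*Proof.* By concavity, $\rho((1-t)x)\ge(1-t)\rho(x)+t\rho(0)$, and $|\nabla y|\le C/\rho$ by (F1). This gives the Lipschitz bound and $|y((1-t)x)-y(x)|\le C\min\{1,t/\rho(x)\}$. The solution $(1-t)^{-1}y((1-t)x)$ differs from $y_{u^t}$ by at most $Ct$, by comparison. ∎

## 3. Numerical approximation of (P)

Let $\{\mathcal T_h\}$ be conforming simplicial meshes of $\bar\Omega$ of size $h$, satisfying the following hypotheses.

(H1) The family is shape regular and quasi-uniform.

(H2) No angle (dihedral angle if $d=3$) exceeds $\pi/2$.

Let $Y_h$ be the space of continuous piecewise linear functions, $Y_{h0}$ its subspace with zero trace, $U_h$ its trace space, and $I_h$ the nodal interpolation operator. For $u_h\in U_h^{ad}=U_h\cap U^{ad}$, the state $y_h(u_h)$ is the unique minimizer of $\int_\Omega\mathcal G(|\nabla y_h|)$ over the $y_h\in Y_h$ with trace $u_h$. Equivalently,
$$\int_\Omega A(\nabla y_h(u_h))\cdot\nabla\zeta=0\qquad\forall\zeta\in Y_{h0}.$$
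As in [6], the discrete problem is
$$(\mathrm P_h)\qquad \min\ J_h(u_h)=\int_\Omega L(x,y_h(u_h))\,dx+\frac N2\int_\Gamma u_h^2,\qquad u_h\in U_h^{ad}.$$
It has a global solution $\bar u_h$ by compactness. We write $\bar y_h=y_h(\bar u_h)$ and always take $h$ small.

By (H2), affine functions on an element $T$ satisfy, in terms of their vertex values,
$$\nabla v\cdot\nabla w=\sum_{i<j}c_{ij}(v_i-v_j)(w_i-w_j),\qquad 0\le c_{ij}\le Ch^{-2}.\tag{3.1}$$
Thus nodal truncation does not increase the energy; compare [9]. It follows that $\alpha\le y_h(u_h)\le\beta$ and $|\nabla y_h(u_h)|\le C/h$. Since $b\to0$, for every $\varepsilon>0$ we have
$$c_\varepsilon h^\varepsilon I\le DA(\xi)\le C_\varepsilon h^{-\varepsilon}I\qquad\text{for }|\xi|\le C/h.\tag{3.2}$$
Comparing energies with the extension of $u_h$ that vanishes at the interior nodes, we obtain
$$\|\nabla y_h(u_h)\|_{L^2(\Omega)}\le Ch^{-2/3}.\tag{3.3}$$

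**Lemma 3.1.** *If $u\in U^{ad}$ and $\|u\|_{W^{1,\infty}(\Gamma)}\le R$ with $1\le R\le h^{-\gamma/8}$, then $\inf(\mathrm P_h)\le J(u)+C/R$.*

*Proof.* Extend $u$ to a Lipschitz function on $\mathbb R^d$ with values in $[\alpha,\beta]$, and mollify at scale $R^{-2}$. The result $v$ satisfies $|v-u|\le C/R$ and $\|v\|_{C^2}\le CR^3$. Hence $|y_v-y_u|\le C/R$ and $|\nabla y_v|\le CR^3$. By (F1),
$$|\nabla(y_v-I_hy_v)|\le CR^3h^\gamma(\rho+h)^{-\gamma}.$$
Test the continuous and discrete equations with $\zeta=y_h(I_hv)-I_hy_v\in Y_{h0}$. By (3.2), $\|\nabla\zeta\|_{L^2}\le CR^3h^{\gamma/2}\le C/R$. Therefore $J_h(I_hv)\le J(u)+C/R$. ∎

**Lemma 3.2.** *For every $u_h\in U_h^{ad}$ there is $y\in\mathcal Y$ with $\|y_h(u_h)-y\|_{L^2(\Omega)}\le Ch^{\gamma/100}$.*

*Proof.* Write $y_h=y_h(u_h)$ and $r=h^{\gamma/50}$, and use (3.2) with $h^\varepsilon=r$. Let $\chi=\min\{1,\rho/r\}$ and $\chi_T=\max_T\chi$. On $T$ we have $\nabla I_h(\chi^2y_h)=\chi_T^2\nabla y_h+O(\chi_T/r)$. Testing with $I_h(\chi^2y_h)$ gives
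$$\int_{\{\rho>r\}}G(|\nabla y_h|)\le Cr^{-2}\int_\Omega a(|\nabla y_h|)\le Cr^{-3}.$$
Let $\Sigma=\{r<\rho<4r\}$. Let $w$ minimize, with no boundary condition,
$$\int_{\{\rho>r\}}\mathcal G(|\nabla w|)+\frac{r^{-20}}2\int_\Sigma(w-y_h)^2.$$
Truncation shows that $\alpha\le w\le\beta$. Using $y_h$ as a competitor, we get $\int G(|\nabla w|)\le Cr^{-3}$ and $\|w-y_h\|_{L^2(\Sigma)}\le Cr^8$. Moreover,
$$\operatorname{div}A(\nabla w)=r^{-20}1_\Sigma(w-y_h).$$
By (F1), applied at scale $r^{20}$, we have $|\nabla w|\le Cr^{-20}$ and $[\nabla w]_{\gamma,T}\le Cr^{-25}$ on the elements that meet $\{\rho\ge2r\}$.

Take a smooth cutoff $\tilde\chi$ at scale $r$, supported in $\{\rho\ge2r\}$ and equal to one on $\{\rho\ge3r\}$. For $\zeta=\tilde\chi(y_h-w)$ we have $|\nabla(\zeta-I_h\zeta)|\le Cr^{20}(1+|\nabla y_h|)$. Hence
$$\int A(\nabla y_h)\cdot\nabla\zeta\le Cr^{17},\qquad \int A(\nabla w)\cdot\nabla\zeta\ge0.$$
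Both fluxes have $L^2$ norm at most $Cr^{-2}$ on the support of $\tilde\chi$. Subtracting and using (3.2), we find
$$r\int\tilde\chi\,|\nabla(y_h-w)|^2\le Cr^{17}+Cr^{-2}r^{-1}r^8\le Cr^5.$$
The Poincaré inequality and the bound on $\Sigma$ give $\|y_h-w\|_{L^2(\{\rho>3r\})}\le Cr$.

Finally, $w$ is a solution in $\{\rho>4r\}$. Put $g(\xi)=w((1-t)\xi)$ with $t=8r/\rho(0)$. The proof of Lemma 2.2 shows that $\|y_g-w\|_{L^2(\{\rho>8r\})}\le Cr^{1/2}$, so $y=y_g$ has the required property. ∎

## 4. Weighted estimates for the continuous and discrete states

We measure the nonlinearity by
$$\omega(s)=\sup_{\tau>0}|b(\tau)|\min\{1,(\tau/s)^\gamma\},\qquad \Lambda(\sigma,\sigma')=\sum_{j\ge0,\ 2^j\sigma\le\sigma'}\omega(2^j\sigma)^2.$$
The function $\omega\ge|b|$ is nonincreasing, and $s^\gamma\omega(s)$ is nondecreasing. By (A1),
$$\omega(Ks)\le\max\{K^{-\gamma}\omega(s),|b(s)|\}\qquad(s\ge s_0,\ K\ge1).\tag{4.1}$$
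Apply this first with $K=s=\sqrt\sigma$, and then repeatedly with $K=2$. For large $\sigma$ and $\sigma\le\sigma'\le\infty$ we obtain $\omega(\sigma)\to0$ and
$$\omega(\sigma)^2\le C\sigma^{-\gamma}+\frac C{\log\sigma}\int_{\sigma^{1/4}}^{\sigma}b^2\frac{ds}s,\qquad \Lambda(\sigma,\sigma')\le C\sigma^{-\gamma}+C\int_{\sigma^{1/4}}^{\sigma'}b^2\frac{ds}s.\tag{4.2}$$

For $\varepsilon>0$ let $\Psi_\varepsilon(t)=\sum(2s\omega(s)-\varepsilon ts^2)_+$, where the sum runs over $s=2^j\sigma\le\sigma'$. Then
$$S\omega(S)\le\varepsilon tS^2+\Psi_\varepsilon(t)\quad(\sigma\le S\le\sigma',\ t>0),\qquad \int_0^\infty\Psi_\varepsilon\,dt=\frac2\varepsilon\Lambda(\sigma,\sigma').\tag{4.3}$$
This inequality is the origin of the square in (D).

**Lemma 4.1.** *Let $F(\xi,S)=A(\xi)/a(S)-\xi$, and suppose that $\omega(S)\le1/4$. If $|\xi'|\le2S$ and $v=|\xi-\xi'|/S$, then*
$$|F(\xi,S)-F(\xi',S)|\le C(\kappa)\,S\omega(S)(v^\gamma+v^{5/4}).$$

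*Proof.* For $s\le S$ we have $a(s)/a(S)\le(s/S)^{\kappa-1}$, so $s|a'(s)|/a(S)\le\omega(S)(s/S)^{\gamma-1}$. For $s\ge S$ the same quantity is at most $\omega(S)(s/S)^{1/4}$. Integration gives the same bounds, up to a constant, for $|a(s)/a(S)-1|$. They therefore hold for $|D_\xi F|$ at $|\xi|=s$. Integrate along the segment from $\xi'$ to $\xi$. ∎

We now treat two situations together.

- **(C)** $O$ is a bounded convex domain, $y$ is a Lipschitz solution in $O$, and $h=0$.
- **(FE)** $O=\Omega$ and $y=y_h(u_h)$ with $u_h\in U_h^{ad}$.

In the rest of this section, $\rho$ is the distance to $\partial O$ and $\rho_h=\rho+h$. In case (C), constants depend only on $\kappa$ and on a bound for $\operatorname{diam}O$, so the results also apply to rescaled coefficients.

The idea is to freeze $a$ at a slowly varying measure $S$ of the size of the gradient. Fix $\sigma$ with $\omega(\sigma)\le1/7$, and define $S\ge\sigma$ by
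$$G(S(x))=G(\sigma)+\int_O\frac{q(x,x')^7}{\rho_h(x')^d}\,G(|\nabla y(x')|)\,dx',$$
where
$$q(x,x')=\frac{\rho_h(x)\rho_h(x')}{(|x-x'|+\rho_h(x)+\rho_h(x'))^2}.$$
The kernel has bounded integral in $x'$, so $S\le\sigma':=C\max\{\sigma,\|\nabla y\|_\infty\}$. Fix $r\in(h,\infty]$ and put
$$\mu=a(S),\qquad F=F(\nabla y,S),\qquad \varpi=\min\{\rho_h,r\},\qquad\Lambda=\Lambda(\sigma,\sigma'),$$
$$E=S\omega(S)\Big(1+\frac{G(|\nabla y|)}{G(S)}\Big),\qquad \mathcal E=\int_O\frac{\varpi}{\rho_h}E,\qquad X=\int_O\varpi S^2.$$

**Lemma 4.2.** *We have $|F|\le CE$, and*
$$\mathcal E\le C(\Lambda X)^{1/2},\qquad X\le C\sigma^2\int_O\varpi+C\int_O\frac{\varpi}{\mu}G(|\nabla y|).\tag{4.4}$$
*If $\zeta$ is Lipschitz and vanishes on $\partial O$, then*
$$\Big|\int_O(\nabla y+F)\cdot\nabla\zeta\Big|\le C\int_O\frac{E\,|\zeta|}{\rho_h}.\tag{4.5}$$
*In case* (FE) *we require $\zeta\in Y_{h0}$, and $|\zeta|$ stands for its maximum on each element.*

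*Proof.* For $s\ge S$ we have $(s/S)^{5/4}\le G(s)/G(S)$, so Lemma 4.1 with $\xi'=0$ gives $|F|\le CE$. Since $|\nabla_x\log q|\le5/\rho_h(x)$, we have
$$|\nabla\log S|\le C/\rho_h,\qquad |\nabla\log\mu|\le C\omega(S)/\rho_h.$$
Also $\omega(S)|A(\nabla y)|/\mu\le E$. In case (C), testing with $\zeta/\mu$ gives (4.5). In case (FE) we test with $I_h(\zeta/\mu)$. For $x\in T$, the affine function $I_h(\zeta/\mu)-\zeta/\mu(x)$ has vertex values bounded by
$$Ch\,\frac{\omega(S(x))}{\rho_h(x)\mu(x)}\max_T|\zeta|,$$
and an inverse estimate gives (4.5).

The weight $\Theta=(\varpi/\rho_h)S\omega(S)/G(S)$ varies by a bounded factor on $O\cap B(x',\rho_h(x')/2)$, and $q(\cdot,x')\ge c$ there. By Fubini's theorem, $\int\Theta G(|\nabla y|)\le C\int\Theta G(S)$. The level sets of $\rho$ have measure at most $|\partial O|$, so (4.3) and the coarea formula yield
$$\mathcal E\le C\int_O\frac{\varpi}{\rho_h}S\omega(S)\le C(\varepsilon X+\Lambda/\varepsilon).$$
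Optimizing in $\varepsilon$ proves the first part of (4.4).

For the second part, let $e(x,x')=|x-x'|+\rho_h(x)+\rho_h(x')$, so that $e(x,x')\ge2\rho_h(x')$. Then
$$e(x,x'')\le e(x,x')+e(x',x'')\le e(x,x')e(x',x'')/\rho_h(x').$$
This means that $q(x,x'')\ge q(x,x')q(x',x'')$. Hence $G(S(x))\ge q(x,x')^7G(S(x'))$, and by symmetry $|\log(S(x)/S(x'))|\le7\log(1/q)$. Since $\omega(\sigma)\le1/7$, we get $\mu(x')/\mu(x)\le1/q$. Also $(\varpi/\rho_h)(x)\le q^{-1}(\varpi/\rho_h)(x')$. Therefore
$$\int_O\frac{\varpi(x)}{\mu(x)}\frac{q^7}{\rho_h(x')^d}\,dx\le\frac{\varpi(x')}{\mu(x')}\int_{\mathbb R^d}\frac{\rho_h(x')^{4-d}\,dx}{(|x-x'|+\rho_h(x'))^4}\le C\frac{\varpi(x')}{\mu(x')}.$$
Multiply the definition of $G(S)$ by $\varpi/\mu$ and integrate. We have $G(S)/\mu=S^2$ and $G(\sigma)/\mu\le\sigma S\le(\sigma^2+S^2)/2$, and the claim follows. ∎

**Lemma 4.3.** *In case* (C), *let $|y|\le M$, let $z$ be the harmonic function with the boundary values of $y$, and put $e=y-z$. There is $\omega_*>0$ such that, if $\omega(\sigma)\le\omega_*$, then*
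$$X\le C\int_O\varpi\Big(\sigma^2+|\nabla z|^2+\frac{E|e|}\rho\Big).\tag{4.6}$$
*If $\sigma=1$, $\Lambda\le\omega_*^2$, and $\operatorname{diam}O\le40$, then*
$$\int_O\big(\rho|\nabla e|^2+e^2\big)\le C(\kappa,M)\Lambda^{1/2}.\tag{4.7}$$

*Proof.* By (F1), $|\nabla y|\le CS$, so $E\le C\omega(\sigma)S$. Also $|e|+\rho|\nabla e|\le CM$. Let $W$ be concave, with $\varpi/2\le W\le\varpi$ and $|\nabla W|\le\varpi/\rho$. Taking $\zeta=We$ in (4.5) and using $\int\nabla z\cdot\nabla\zeta=0$, we obtain
$$\int_O W|\nabla e|^2+\frac12\int_O\nabla W\cdot\nabla(e^2)\le C\int_O\frac{\varpi}{\rho}E\,(|e|+\rho|\nabla e|).\tag{4.8}$$
The second integral on the left is nonnegative.

Choose $W=\varpi$. Since $G(|\nabla y|)/\mu\le|\nabla y|^2+C\omega(\sigma)S^2$, (4.4) gives $X\le C\int\varpi(\sigma^2+|\nabla z|^2+|\nabla e|^2)$. Insert (4.8) and absorb the term $\int\varpi E|\nabla e|\le C\omega(\sigma)(X+\int\varpi|\nabla e|^2)$. This proves (4.6).

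For (4.7) take $r=\infty$. The superharmonicity of $\rho$ gives
$$\int_O\rho|\nabla z|^2=-\frac12\int_O\nabla\rho\cdot\nabla(z^2)\le M^2|\partial O|.$$
Then (4.4) and (4.6) imply $X\le C$ and $\mathcal E\le C\Lambda^{1/2}$. Use (4.8) with $W=\rho-\rho^2/80$, for which $-\Delta W\ge1/40$. ∎

## 5. Existence of optimal controls

We denote by $z_u$ the harmonic extension of $u\in L^\infty(\Gamma)$. It is the integral of $u$ against an integrable Poisson kernel, and it has nontangential limit $u$ almost everywhere.

**Theorem 5.1.** *Assume* (D).

1. *For every $u\in L^\infty(\Gamma)$ there is a unique solution $y_u$ such that $y_u-z_u\to0$ uniformly at $\Gamma$. For each $M$ there is a nondecreasing function $\vartheta$ with $\vartheta(0+)=0$ such that*
$$|y_u-z_u|\le\vartheta(\rho)\qquad\text{whenever }|u|\le M.\tag{5.1}$$
2. *Every bounded solution in $\Omega$ equals $y_u$ for some $u\in L^\infty(\Gamma)$, and so has nontangential limits almost everywhere.*
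3. *If $u_n\rightharpoonup u$ weakly\* in $L^\infty(\Gamma)$, then $y_{u_n}\to y_u$ locally uniformly.*
4. *The functional $J$ attains its minimum on $U^{ad}$, and this minimum equals $\inf(\mathrm P)$. Every minimizing sequence has a subsequence that converges in $L^2(\Gamma)$ to a minimizer.*

We call these minimizers *optimal controls*.

*Proof.* We first prove (5.1) for a Lipschitz solution $y$ with trace $u$ and $|y|\le 2M$. Let $x\in\Omega$ and $t=\rho(x)$, let $\xi\in\Gamma$ be a nearest point, and fix $R\ge4$. Let $z$ be harmonic in $O=\Omega\cap B_{Rt}(\xi)$ with the boundary values of $y$. Lemma 2.1 for the Laplacian gives $|z(x)-z_u(x)|\le CM/R$.

Dilate $O$ by the factor $1/(Rt)$ and apply (4.7). In the new variables,
$$\|y-z\|_{L^2}^2\le C\Lambda(1/(Rt),\infty)^{1/2},$$
which tends to zero with $t$ by (4.2) and (D). In these variables $y-z$ has Lipschitz constant $CMR$ on the ball of radius $1/(2R)$ about $x$. Hence $|y(x)-z(x)|\to0$ as $t\to0$, uniformly in $y$ and $x$. Since $R$ is arbitrary, (5.1) follows.

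For general $u$, take smooth $u_n\to u$ in $L^2(\Gamma)$ with the same bounds as $u$. A subsequence of $y_{u_n}$ converges to a solution that obeys these bounds and (5.1). Uniqueness follows from comparison in $\{\rho>t\}$ as $t\to0$. In particular, the new definition of $y_u$ agrees with the old one for continuous $u$. The same compactness argument, together with uniqueness, proves 3.

If $y$ is any bounded solution, apply (5.1) to the Lipschitz solutions $\lambda^{-1}y(\lambda x)$, $\lambda\uparrow1$, and take a weak\* limit of their traces. This proves 2.

By 3, $J$ is weakly\* lower semicontinuous and $L^2$-continuous on $U^{ad}$, where the continuous controls are dense. Along a weakly\* convergent minimizing sequence the first term of $J$ converges, and so the $L^2$ norms converge as well. This proves 4. ∎

## 6. Convergence analysis and error estimates

This section is devoted to the following result.

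**Theorem 6.1.** *Assume* (D). *There are $\theta=\theta(\kappa)>0$ and $C>0$ such that, for small $h$,*
$$|\inf(\mathrm P_h)-\inf(\mathrm P)|\le C\big(h^\theta+\mathcal D(h^{-\theta})\big).\tag{6.1}$$
*Every sequence $\bar u_h$ with $h\to0$ has a subsequence that converges in $L^2(\Gamma)$ to an optimal control $\bar u$. Along it, $\bar y_h\to y_{\bar u}$ in $L^2(\Omega)$.*

Optimal controls need not have any Sobolev regularity (Theorem 9.1), so we cannot interpolate them. Instead we replace a control by the values of its state slightly inside $\Omega$, and show that this costs little. For small $r>0$ put $t_r=2r/\rho(0)$ and
$$[g]_r=\frac1{t_r}\int_{t_r}^{2t_r}\!\!\int_\Gamma g((1-t)\xi)\,d\xi\,dt,\qquad \langle g\rangle_r=\frac1r\int_{\{r<\rho<2r\}}g.$$
By Lemma 2.2, for each $y\in\mathcal Y$ there is $t\in[t_r,2t_r]$ such that
$$\|u^t\|_{W^{1,\infty}(\Gamma)}\le C/r,\qquad J(u^t)\le\int_\Omega L(x,y)+\frac N2[y^2]_r+Cr^{1/2}.\tag{6.2}$$

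Define
$$\Phi(x)=\int_0^{\rho(x)}\min\{1,(2-s/r)_+\}\,ds,\qquad Z(u)=\int_\Omega\Phi|\nabla z_u|^2.$$
The measure $-\Delta\Phi$ has total mass $|\Gamma|$. It is the sum of $r^{-1}1_{\{r<\rho<2r\}}$ and a nonnegative measure of mass $O(r)$. Thus, for $g\in H^1(\Omega)\cap C(\bar\Omega)$,
$$\int_\Omega\nabla\Phi\cdot\nabla g=\langle g\rangle_r-\int_\Gamma g+O(r\|g\|_\infty).\tag{6.3}$$
Taking $g=z_u^2$, first for Lipschitz $u$ and then by approximation, we get
$$2Z(u)\le\int_\Gamma u^2,\qquad \langle z_u^2\rangle_r=\int_\Gamma u^2-2Z(u)+O(r\|u\|_\infty^2).\tag{6.4}$$

**Lemma 6.2.** *Assume* (D), *let $r$ be small, and consider either of the following cases:*

- *$u\in U^{ad}$, $y=y_u$, $\Lambda=\Lambda(r^{-1/4},\infty)$, and $\vartheta_r=\vartheta(\sqrt r)$;*
- *$u\in U_h^{ad}$, $y=y_h(u)$, $r\ge h^{1/6}$, $\Lambda=\Lambda(r^{-1/4},h^{-2})$, and $\vartheta_r=1$.*

*With $Z=Z(u)$ and $\mathcal R=\Lambda^{1/2}(Z+\vartheta_r^2\Lambda+r^{1/2})^{1/2}+r^{1/2}$, we have*
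$$\frac1r\int_{\{\rho<r\}}|y-z_u|\le C\mathcal R,\qquad [y^2]_r\le\int_\Gamma u^2-2Z+C\mathcal R.\tag{6.5}$$
*In particular, $[y^2]_r\le\int_\Gamma u^2+C(\Lambda+r^{1/2})$.*

*Proof.* In the first case we may assume by density that $u$ is the trace of a smooth function, so that $y$ is Lipschitz. We use section 4 with $O=\Omega$ and $\sigma=r^{-1/4}$, and we write $z=z_u$.

*Step 1: the distance from $y$ to $z$.* Choose $C_1$ so that $[\cdot]_r$ and $\langle\cdot\rangle_r$ involve only points with $\rho<C_1r$. Let $\zeta\in H_0^1(\Omega)$ solve
$$-\Delta\zeta=r^{-1}\operatorname{sign}(y-z)1_{\{\rho<C_1r\}}.$$
Comparison with $\int_0^\rho(C_1-s/r)_+\,ds$ gives $|\zeta|\le C\min\{\rho,r\}$, and interior estimates give $|\nabla\zeta|\le C\min\{1,r/\rho\}$. By convexity, $\|\zeta\|_{H^2}\le Cr^{-1/2}$; see [11]. In the discrete case, (3.3) shows that replacing $\zeta$ by $I_h\zeta$ changes $\int\nabla y\cdot\nabla\zeta$ by at most $Ch^{1/3}r^{-1/2}\le Cr$. Hence (4.5) yields
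$$\frac1r\int_{\{\rho<C_1r\}}|y-z|=\int_\Omega\nabla y\cdot\nabla\zeta\le C(\mathcal E+r).\tag{6.6}$$

*Step 2: comparison of the two averages.* For a face $\Gamma_i$ of $\Omega$, let $p_i(x',s)$ be the half-space Poisson integral of $u1_{\Gamma_i}$, where $s$ is the height over $\Gamma_i$. Lemma 2.1 gives $|z-p_i|\le Cs/\operatorname{dist}(x',\partial\Gamma_i)$ for $x'\in\Gamma_i$. For $s\le C_1r$, the Poisson formula shows that the integral of $p_i(\cdot,s)^2$ outside $\Gamma_i$ is $O(r^{1/2})$.

Consequently, the integral of $z^2$ over the $i$th face of $\{\rho=s\}$ equals $\|p_i(\cdot,s)\|_{L^2}^2+O(r^{1/2})$. The same holds for the face $(1-t)\Gamma_i$, with its own height, which is at least $2r$. Since $\|p_i(\cdot,s)\|_{L^2}$ is nonincreasing in $s$, we get $[z^2]_r\le\langle z^2\rangle_r+Cr^{1/2}$. By (6.4) and (6.6),
$$[y^2]_r\le\int_\Gamma u^2-2Z+C(\mathcal E+r^{1/2}).$$
In view of (4.4), it remains to prove
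$$X\le C(Z+\vartheta_r^2\Lambda+r^{1/2}).\tag{6.7}$$

*Step 3: the continuous case.* Split the last term of (4.6) at $\rho=\sqrt r$. By (5.1) and the Cauchy–Schwarz inequality, it is at most
$$C\vartheta_r\mathcal E+C\int_{\{\rho>\sqrt r\}}\frac r\rho S\le C\vartheta_r(\Lambda X)^{1/2}+Cr^{1/4}X^{1/2}.$$
This gives (6.7).

*Step 4: the discrete case.* We first show that
$$h^2\|\nabla_\Gamma u\|_{L^2(\Gamma)}^2\le CZ.\tag{6.8}$$
Each boundary face of the mesh carries a half-ball $B\subset T$ of radius $ch$ on which $\Phi$ equals the height $s$. A tangential derivative $w$ of $z$ is harmonic in $B$ and equals a constant $w_0$ on the flat side. Apply Green's formula with $s\chi$, where $\chi$ is a radial cutoff. Since $|\Delta(s\chi)|\le Cs/h^2$, we get $h^{d+1}w_0^2\le C\int_Bsw^2$. Summation gives (6.8).

By (3.1), on every element,
$$\nabla y\cdot\nabla I_h(\Phi y)=Q+\tfrac12\nabla I_h\Phi\cdot\nabla I_h(y^2),\qquad Q=\sum_{i<j}c_{ij}\frac{\Phi_i+\Phi_j}2(y_i-y_j)^2.$$
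Put $\hat a=a(|\nabla y|)/\mu$. Then $|\hat a-1|\,|\nabla I_h(y^2)|\le C|F|$. Taking $\zeta=I_h(\Phi y)$ in (4.5), we obtain
$$\int_\Omega\hat aQ\le C\mathcal E-\frac12\int_\Omega\nabla I_h\Phi\cdot\nabla I_h(y^2).$$
Replacing $I_h\Phi$ by $\Phi$ costs $O(r)$. Indeed, the elements that meet $\{\rho\le2r\}$ and on which $\rho$ is not affine have total volume $O(hr)$, and $|\nabla y|\le C/h$. On all other elements $|\nabla(\Phi-I_h\Phi)|\le Ch/r$, and (3.3) applies.

Now $I_h(y^2)\ge y^2$ and $\int_\Gamma I_h(u^2)\le\int_\Gamma u^2+Ch^2\|\nabla_\Gamma u\|^2_{L^2(\Gamma)}$. Thus (6.3), (6.4), (6.6), and (6.8) give
$$\int_\Omega\hat aQ\le C(Z+\mathcal E+r).$$

Next we estimate $\varpi G(|\nabla y|)/\mu=\hat a\varpi\sum c_{ij}(y_i-y_j)^2$ edge by edge. If an edge has an interior endpoint, then $\varpi\le C(\Phi_i+\Phi_j)$, so its term is bounded by $C\hat aQ$. If both endpoints lie on $\Gamma$, then $\varpi\le2h$ on $T$, and its term integrates to at most
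$$Ch^{d-1}(y_i-y_j)^2+C\int_TE.$$
The edges contained in a face of $\Omega$ contribute at most $C(Z+\mathcal E)$, by (6.8). The other $O(h^{2-d})$ edges of this kind contribute at most $C(h+\mathcal E)$. By (4.4),
$$X\le C\big(Z+r^{1/2}+(\Lambda X)^{1/2}\big),$$
which proves (6.7). The last assertion of the lemma follows from Young's inequality. ∎

*Proof of Theorem* 6.1. Take $r=h^{\gamma/200}$. Applying (6.2) and Lemma 6.2 to an optimal state, and then Lemma 3.1, we obtain
$$\inf(\mathrm P_h)\le\inf(\mathrm P)+C\big(\Lambda(r^{-1/4},\infty)+r^{1/2}\big).$$
Conversely, Lemma 3.2 provides $y\in\mathcal Y$ with $\|y-\bar y_h\|_{L^2}\le Cr^2$, so that $[y^2]_r\le[\bar y_h^2]_r+Cr$. By (6.2), the discrete case of Lemma 6.2, and (4.2), there is $v_h\in U^{ad}$ with
$$\|v_h\|_{W^{1,\infty}(\Gamma)}\le\frac1h,\qquad J(v_h)\le\inf(\mathrm P_h)+C\big(h^\theta+\mathcal D(h^{-\theta})-\mathcal D(h^{-2})\big),\tag{6.9}$$
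provided that $\theta$ is small. These estimates prove (6.1).

Pass to a subsequence with $\bar u_h\rightharpoonup\bar u$ weakly\*. By Lemma 3.2 and Theorem 5.1, we may assume that $\bar y_h\to y_v$ in $L^2(\Omega)$ for some $v\in U^{ad}$. In the first estimate of (6.5), let $h\to0$ with $r$ fixed, and then let $r\to0$. We obtain $\int_\Gamma|v-\bar u|=0$. Hence $J(\bar u)\le\lim J_h(\bar u_h)=\inf(\mathrm P)$. So $\bar u$ is optimal, the $L^2$ norms converge, and the convergence is strong. ∎

## 7. Oscillating controls

Condition (D) is not assumed in this section. We construct boundary data of mean zero that raise the solution. Points of the half-space are written $(x',t)$ with $t>0$.

**Lemma 7.1.** *There are $\eta_0,c_0\in(0,1)$ with the following property. Suppose that*
$$0<\eta\le\eta_0,\qquad\sigma\ge1/\eta_0,\qquad\omega(\sigma)^2\log(1/\eta)\le\eta_0\eta^2,\qquad\eta^2\le\eta_0\mathcal D(\sigma).\tag{7.1}$$
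*Then there is a continuous periodic function $\varphi(x')=\varphi(x_1)$, with period at most one, mean zero, and $|\varphi|\le1$, such that the following holds. Let $y$ be a solution for the coefficient $a(\sigma\,\cdot)$ in a half-ball $B_{60}^+(x_0')$, continuous on its closure. If $y\ge-2$, and $y\ge\varphi$ on the flat side, then*
$$y(x_0',\eta^2)\ge c_0\eta.$$

*Proof.* We choose a large integer $k$ first, and then $\eta_0$ small in terms of $k$ and $s_0$. The constants $c,C$ do not depend on $k$. In this proof $a,b,\omega,\Lambda$ refer to the rescaled coefficient, so $a(1)=1$. On $[1,\infty)$, the function $b$ does not change sign and $|b|$ is nonincreasing. Put
$$K=2^k,\qquad\nu=K^{-2},\qquad\tau=\eta^2,$$
and let $P$ be the least power of two with $P\ge\eta^{-4}$.

*Step 1: the data.* Let $s_j=PK^j$, $\omega_j=\omega(s_j)$, and $b_j=|b(s_j)|$ for $j\ge1$. We have
$$\mathcal D(\sigma)\le\omega(1)^2\log(PK)+k\sum_{j\ge1}\omega_j^2.$$
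By (7.1) there is therefore $n$ with $\eta^2\le\sum_{j=1}^n\omega_j^2\le2\eta^2$. From now on, sums run over $1\le j\le n$.

Let $\delta_j$ be the largest integer power of two not exceeding $\nu\omega_j/\eta$, and put $\lambda_j=s_j/\delta_j$. The $\lambda_j$ are powers of two and multiples of $P$, and $\lambda_{j+1}\ge K\lambda_j$. By (4.1), $\sum b_j^2\ge\frac12\sum\omega_j^2-2\omega(1)^2\ge\eta^2/4$. Hence
$$\sum\delta_j^2\le2\nu^2,\qquad\sum\delta_j\omega_j\le2\nu\eta,\qquad\sum\delta_jb_j\ge\nu\eta/8.\tag{7.2}$$
Let $\varsigma=\pm1/2$ have the sign of $b$, and define the harmonic functions
$$H_j=\delta_j\Big(e^{-\lambda_jt}\cos\lambda_jx_1+\frac\varsigma2e^{-2\lambda_jt}\cos2\lambda_jx_1\Big),\qquad H=\sum H_j.$$
Fix a smooth compactly supported $\Theta$ with $|\Theta|\le1/2$ and $\Theta(s)=s$ near zero. Let $\varphi$ be $\Theta(H(\cdot,0))$ minus its mean. It has period $2\pi/P$, and $\|\varphi\|_{C^2}\le C\lambda_n^2$.

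Let $Y$ be a solution in $B_{40}^+(0)$ with continuous boundary data. We take these equal to $\varphi$ on the flat side for $|x'|\le39$, between $-2$ and $\varphi$ on the rest of that side, and equal to $-2$ on the spherical part. In $O=B_{20}^+(0)$ we have $|\nabla Y|\le C\min\{1/t,\lambda_n^2\}$.

Note that $\log\lambda_n\le\log P+kn+\log(2\eta/(\nu\omega_n))$ and $n\omega_n^2\le2\eta^2$. Together with (7.1), these give
$$\Lambda:=\Lambda(1,C\lambda_n^2)\le C\omega(1)^2\log(PK)+k\sum\omega_j^2+C\omega_n^2\log\lambda_n\le Ck\eta^2.\tag{7.3}$$

*Step 2: $Y$ is close to $H$.* Using a partition of unity, choose a smooth $\psi(x')\ge0$, supported in $|x'|\le10$, such that $\int\psi g\,dx'$ is the mean of $g$ whenever $g$ is $2\pi\mathbb Z^{d-1}$-periodic. We claim that
$$\int_0^\tau\!\!\int\psi\,t\,|\nabla(Y-H)|^2\,dx'dt\le C\nu^4.\tag{7.4}$$
Let $z$ be harmonic in $O$ with the boundary values of $Y$, and let $p$ be the Poisson integral of $\varphi$. By (4.7) and (7.3), the contribution of $Y-z$ is at most $C\sqrt k\,\eta$. The bounded harmonic function $z-p$ vanishes on the flat side, so it contributes at most $C\tau^2$.

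By Parseval's identity and $|\Theta(s)-s|\le Cs^2$, the contribution of $p-H$ is at most $C$ times the mean of $H(\cdot,0)^4$. For trigonometric sums whose frequencies are distinct powers of two, the $L^4$ norm is at most a constant times the $L^2$ norm [18, Chapter V]. This mean is thus at most $C\nu^4$, and (7.4) follows for small $\eta_0$.

*Step 3: the flux identity.* The intervals $G_j=(1/(k\lambda_j),k/\lambda_j)$ are disjoint and lie in $(0,\tau)$. Let $\mathcal B$ be the rest of $(0,\tau)$. Define
$$S(t)=s_j\ \text{ on }G_j,\qquad S(t)=\Big(1+\int\psi|\nabla Y(x',t)|^2dx'\Big)^{1/2}\ \text{ on }\mathcal B.$$
Then $1\le S(t)\le Ck/t$. Also $s^{-1/8}\le a(s)\le s^{1/8}$ for $s\ge1$.

A subscript $d$ denotes the last component of a vector. By the equation, $f(t)=\int\psi A_d(\nabla Y)\,dx'$ satisfies $|f'(t)|\le Ct^{-9/8}$ on $(0,1)$. Since $|f(1)|\le C$, we get $|f(t)|\le Ct^{-1/8}$. Integrating $\partial_tY=A_d(\nabla Y)/a(S)-F_d(\nabla Y,S)$, we find
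$$\int\psi\,Y(x',\tau)\,dx'=-\int_0^\tau\!\!\int\psi\,F_d(\nabla Y,S(t))\,dx'dt+O(k\eta^{3/2}).\tag{7.5}$$

*Step 4: the main term.* Write $\phi=\lambda_jx_1$ and $m=e^{-\lambda_jt}$. Then
$$|\nabla H_j|=s_jm\,|1+\varsigma me^{i\phi}|,\qquad-\partial_tH_j=s_j\,\partial_\phi\big[m\sin\phi\,(1+\varsigma m\cos\phi)\big].$$
The function $\partial_tH_j$ has mean zero, so integration by parts gives
$$-\int\psi F_d(\nabla H_j,s_j)\,dx'=\frac{s_j}{2\pi a(s_j)}\int_0^{2\pi}\varsigma\,(ab)(|\nabla H_j|)\,\frac{m^2\sin^2\phi\,(1+\varsigma m\cos\phi)}{|1+\varsigma me^{i\phi}|^2}\,d\phi.$$
On $G_j$ we have $|\nabla H_j|\ge Pe^{-k}/2\ge1$, so the integrand is nonnegative. For $1\le\lambda_jt\le2$ we have $s_j/20\le|\nabla H_j|\le s_j$, and the right-hand side is at least $cs_jb_j$. By (7.2),
$$-\sum\int_{G_j}\!\int\psi F_d(\nabla H_j,s_j)\ge c\sum\delta_jb_j\ge c\nu\eta.\tag{7.6}$$

*Step 5: the errors.* Since $|\nabla H_i|\le2s_ie^{-\lambda_it}$, we have $|\nabla(H-H_j)|\le Cs_j/K$ on $G_j$. Apply Lemma 4.1, distinguishing whether or not $|\nabla(Y-H)|\le s_j/K$. On $G_j$ this gives
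$$|F(\nabla Y,s_j)-F(\nabla H_j,s_j)|\le C\omega_js_jK^{-\gamma}+CK^2\frac{\omega_j}{s_j}|\nabla(Y-H)|^2.$$
Here $\omega_j/s_j\le2kt\eta/\nu$. By (7.2) and (7.4), the total error on the $G_j$ is at most
$$C\nu\eta\,(kK^{-\gamma}+kK^{-2}).$$

For $t\in\mathcal B$, Lemma 4.1 with $\xi'=0$ gives $\int\psi|F(\nabla Y,S)|\,dx'\le CS\omega(S)$. The gradients $\nabla H_j$ are orthogonal at each height, and $\mathcal B$ avoids every $G_j$. Hence
$$\int_{\mathcal B}tS^2\,dt\le C(\tau^2+\nu^4)+C\sum\delta_j^2\int_{(0,1/k)\cup(k,\infty)}te^{-2t}\,dt\le\frac{C\nu^2}{k^2}.$$
By (4.3) and (7.3), the contribution of $\mathcal B$ is at most $C\Lambda^{1/2}\nu/k\le C\nu\eta/\sqrt k$.

For large $k$, and then small $\eta_0$, the term (7.6) dominates all the errors in (7.5). Thus $Y(x_*',\tau)\ge c\nu\eta$ at some point with $|x_*'|\le10$.

*Step 6: conclusion.* Choose a translation $\ell\in\mathbb R^{d-1}$ that preserves $\varphi$ and satisfies $|x_*'+\ell-x_0'|\le2\pi/P$. Comparison in $B_{40}^+(\ell)$ gives
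$$y(x_0',\tau)\ge Y(x_0'-\ell,\tau)\ge c\nu\eta-\frac C{P\tau}\ge c_0\eta.\qquad∎$$

We now transfer these data to $\Gamma$, using fixed Cartesian coordinates on each face.

**Lemma 7.2.** *Let $\eta,\sigma,\varphi$ be as in Lemma* 7.1. *Let $0<\delta\le1$, $\ell=\delta/\sigma$, and $v\in C(\Gamma)$ with $|v|\le M$. Let $\chi,\tilde\chi\in C(\Gamma;[0,1])$ and $r>0$ be such that each $\xi\in\Gamma$ satisfies one of the following:*

- *$\chi=0$ on $\Gamma\cap B_r(\xi)$;*
- *$\Omega\cap B_r(\xi)$ is a half-ball, and $\tilde\chi=1$ on $\Gamma\cap B_r(\xi)$.*

*Put*
$$v'=v+\delta\tilde\chi\max\{\varphi(\cdot/\ell)-c_0\eta,\,-2\chi\},\qquad o=\sup_{|\xi-\xi'|\le r}|v(\xi)-v(\xi')|.$$
*If $\sigma\ge C_M/r$, then $y_{v'}\ge y_v-2o-C_M\ell/r$ in $\{\rho\ge\ell\}$.*

Note that $|v'-v|\le2\delta$, and that $v'-v=\delta(\varphi(\cdot/\ell)-c_0\eta)$ wherever $\chi=\tilde\chi=1$.

*Proof.* Let $\rho(x)=\eta^2\ell$, and let $\xi\in\Gamma$ be a nearest point. Lemma 2.1 gives $y_v(x)\le v(\xi)+o+C_M\ell/r$. In the first case $v'\ge v$ in $B_r(\xi)$, so in the same way $y_{v'}(x)\ge v(\xi)-o-C_M\ell/r$.

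In the second case, the function $y=(y_{v'}-v(\xi)+o)/\delta+c_0\eta$ is at least $\varphi(\cdot/\ell)$ on the flat side. By Lemma 2.1, $y\ge-1-C_M/(\sigma r)\ge-2$ in $\Omega\cap B_{60\ell}(\xi)$. After dilation by $1/\ell$, Lemma 7.1 gives $y_{v'}(x)\ge v(\xi)-o$.

Comparison in $\{\rho>\eta^2\ell\}$ completes the proof. ∎

## 8. Necessity of condition (D)

**Theorem 8.1.** *Assume that* (D) *fails, and let $u_0$ be the point of $[\alpha,\beta]$ nearest to zero.*

1. *For all $u,g\in U^{ad}\cap C(\Gamma)$ and $\varepsilon>0$ there is $v\in U^{ad}\cap C(\Gamma)$ such that*
$$|\{v\ne u\}|\le\varepsilon,\qquad|y_v-y_g|\le2\varepsilon\ \text{ in }\{\rho\ge\varepsilon\}.$$
2. *We have*
$$\lim_{h\to0}\inf(\mathrm P_h)=\inf(\mathrm P)=\min_{y\in\mathcal Y}\int_\Omega L(x,y)\,dx+\frac N2u_0^2|\Gamma|.\tag{8.1}$$
3. *Every minimizing sequence of* (P) *converges to $u_0$ in $L^2(\Gamma)$, and so does $\bar u_h$. The states $\bar y_h$ have $L^2(\Omega)$-accumulation points, and each of them attains the minimum in* (8.1).

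Thus, unless the constant state $u_0$ attains that minimum, (P) has no solution, and no limit of the discrete states is the state of the limit control.

*Proof.* With $\eta=\eta_0$, condition (7.1) holds for all large $\sigma$. Put $c_1=c_0\eta_0$. Choose $\delta\le\min\{1,\varepsilon/4\}$ so small that $p=c_1/(8\delta)$ satisfies $(|\Gamma|+2)e^{-p\varepsilon/2}\le\varepsilon/8$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the mean of $e^{p\delta(\varphi-c_1)}$ is at most $1-c_1^2/16$.

Set $v_0=g$. Given $v_i$, let $V_i$ be the set of points in the open faces of $\Omega$ where $v_i-g<\varepsilon/2$. We obtain $v_{i+1}$ from $v_i$ by Lemma 7.2, with the following choices. The cutoffs are compactly supported in $V_i$, $\tilde\chi=1$ near the support of $\chi$, and $\chi=1$ on a finite union of cubes that nearly exhausts $V_i$. We then take $r$ small and $\sigma$ large. In this way we arrange that
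$$y_{v_{i+1}}\ge y_{v_i}-2^{-i-1}\varepsilon\quad\text{in }\{\rho\ge\varepsilon\}$$
and, by periodic averaging,
$$\int_\Gamma e^{p(v_{i+1}-g)}\le\int_\Gamma e^{p(v_i-g)}-\frac{c_1^2}{16}\int_{V_i}e^{p(v_i-g)}+2^{-i}.$$

Summing the last inequality, we get $\int_\Gamma e^{p(v_i-g)}\le|\Gamma|+2$, whence $|\Gamma\setminus V_i|\le\varepsilon/8$. We also get $\int_{V_i}e^{p(v_i-g)}\to0$. So for large $i$, the function $w_-=v_i$ satisfies
$$w_-\le g+\varepsilon,\qquad|\{w_-\ge\alpha\}|\le\varepsilon/4,\qquad y_{w_-}\ge y_g-\varepsilon\ \text{ in }\{\rho\ge\varepsilon\}.$$
Since the equation is odd, there is likewise a function $w_+\ge g-\varepsilon$ with $|\{w_+\le\beta\}|\le\varepsilon/4$ and $y_{w_+}\le y_g+\varepsilon$ in $\{\rho\ge\varepsilon\}$.

Let $\chi\in C(\Gamma;[0,1])$ equal one on the closed set $\{w_-\ge\alpha\}\cup\{w_+\le\beta\}$ and have support of measure at most $\varepsilon$. Then $v=\chi g+(1-\chi)u$ is admissible, and $w_--\varepsilon\le v\le w_++\varepsilon$. Comparison proves 1.

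Lemma 2.2 and statement 1, with $u=u_0$, give the second equality in (8.1). Lemma 3.1 gives $\limsup\inf(\mathrm P_h)\le\inf(\mathrm P)$. The remaining assertions follow from Lemma 3.2, the compactness of $\mathcal Y$, and the inequality $u^2\ge u_0^2+(u-u_0)^2$ on $[\alpha,\beta]$. ∎

**Corollary 8.2.** *Under* (A1), *every bounded solution in $\Omega$ has nontangential limits almost everywhere if and only if* (D) *holds. If* (D) *fails, there is a bounded solution $y$ such that $\lim_{t\to0}y((1-t)\xi)$ exists for almost no $\xi\in\Gamma$.*

*Proof.* Sufficiency is part of Theorem 5.1. If (D) fails, we use Theorem 8.1(1) with $[\alpha,\beta]=[-1,1]$ to choose $v_i$ and $t_i\downarrow0$ inductively for $i\ge1$. We require that $v_i=(-1)^i$ outside a set of measure $2^{-i}$, and that
$$|y_{v_i}((1-t_i)\xi)-v_i(\xi)|\le\tfrac14\ \text{ on }\Gamma,\qquad|y_{v_{i+1}}-y_{v_i}|\le2^{-i-2}\ \text{ in }(1-t_i)\bar\Omega.$$
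The limit $y$ of the $y_{v_i}$ is a bounded solution with $|y((1-t_i)\xi)-v_i(\xi)|\le1/2$. By the Borel–Cantelli lemma, almost every $\xi$ has $v_i(\xi)=(-1)^i$ for all large $i$. ∎

## 9. Lower bounds and examples

In this section we assume (D), that $L$ is nonincreasing in $y$, and that
$$\mathcal D>0,\qquad\liminf_{s\to\infty}\mathcal D(s^2)/\mathcal D(s)>0.\tag{9.1}$$
For large $s$, it follows that $\mathcal D(s)\ge(\log s)^{-C}$, and that $\mathcal D(s^m)$ is comparable to $\mathcal D(s)$ for each fixed $m>0$. We consider optimal controls satisfying
$$\big|\{\max\{\alpha,0\}<\bar u<\beta\}\big|>0.\tag{9.2}$$

**Theorem 9.1.** *Under these assumptions, the following hold for small $h$.*

1. *If an optimal control $\bar u$ satisfies* (9.2), *then*
$$\|\bar u-u_h\|_{L^2(\Gamma)}\ge c\,\mathcal D(1/h)^{1/2}\qquad\forall u_h\in U_h^{ad}.$$
*In particular, $\bar u\notin H^s(\Gamma)$ for every $s>0$.*
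2. *If every optimal control satisfies* (9.2) *and $\mathcal D(s^2)/\mathcal D(s)\to1$, then*
$$c\,\mathcal D(1/h)\le\inf(\mathrm P_h)-\inf(\mathrm P)\le C\,\mathcal D(1/h).$$

The proof rests on the fact that Lipschitz controls can be improved by adding oscillations.

**Lemma 9.2.** *Let $u_n\in U^{ad}$ converge in $L^2(\Gamma)$ to a function satisfying* (9.2), *and let $\|u_n\|_{W^{1,\infty}(\Gamma)}\le R_n\to\infty$. Then there is $c>0$ such that $J(u_n)\ge\inf(\mathrm P)+c\,\mathcal D(R_n)$ for large $n$.*

*Proof.* Write $u=u_n$ and $R=R_n$. There is $\varepsilon>0$, independent of large $n$, with the following property: the points of $\Gamma$ where $\max\{\alpha,0\}+2\varepsilon\le u\le\beta-2\varepsilon$, and whose distance from the boundaries of the faces exceeds $\varepsilon$, form a set of measure at least $\varepsilon$. On each face, select the cubes $Q$ of a grid of side $R^{-2}$ that meet this set.

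Let $\chi=\tilde\chi=0$ outside the selected cubes. In $Q$, let $\tilde\chi$ rise from $0$ to $1$ as the distance to $\partial Q$ goes from $0$ to $R^{-3}$. Let $\chi$ do so between $2R^{-3}$ and $3R^{-3}$. Put
$$r=\tfrac12R^{-3},\qquad\sigma=R^5,\qquad\eta^2=\eta_0\mathcal D(\sigma),\qquad\delta=\frac{c_0\varepsilon^2\eta}{4|\Gamma|}.$$
By (4.2) and (9.1), $\omega(\sigma)^2\le C\eta^2/\log\sigma$ and $\log(1/\eta)\le C\log\log\sigma$. Hence (7.1) holds for large $n$.

Lemma 7.2 produces an admissible control $u'$ with $y_{u'}\ge y_u-C/R$ in $\{\rho\ge R^{-5}\}$. Since $L$ is nonincreasing in $y$,
$$\int_\Omega L(x,y_{u'})\le\int_\Omega L(x,y_u)+C/R.$$
On each selected cube, $u\ge\varepsilon$, $\operatorname{osc}_Qu\le C/R$, and the mean of $u'-u$ is $-c_0\delta\eta+O(1/R)$. Therefore
$$\int_\Gamma(u'^2-u^2)\le-2c_0\varepsilon^2\delta\eta+4\delta^2|\Gamma|+C/R\le-c\eta^2+C/R.$$
By (9.1), $J(u')\le J(u)-c\,\mathcal D(R)$. ∎

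*Proof of Theorem* 9.1. Suppose that $\|\bar u-u_h\|_{L^2(\Gamma)}^2=o(\mathcal D(1/h))$ along a sequence. With $r=h^3$, (6.4) gives
$$Z(\bar u)\le2Z(\bar u-u_h)+2Z(u_h)\le\|\bar u-u_h\|_{L^2(\Gamma)}^2+Crh^{-2}=o(\mathcal D(1/h)).$$
In the continuous case of Lemma 6.2 we have $\Lambda\le C\mathcal D(1/h)$ and $\vartheta_r\to0$, so $\mathcal R=o(\mathcal D(1/h))$. Then (6.2), applied to $y_{\bar u}$, yields controls $u^t$ with
$$\|u^t\|_{W^{1,\infty}(\Gamma)}\le Ch^{-3},\qquad J(u^t)\le\inf(\mathrm P)+o(\mathcal D(1/h)).$$
They converge to $\bar u$ by Theorem 5.1, which contradicts Lemma 9.2. If $\bar u$ belonged to $H^s(\Gamma)$, local averaging would approximate it in $U_h^{ad}$ at an algebraic rate. This proves 1.

The upper bound in 2 follows from (6.1). Suppose that the lower bound fails along a sequence. Since $\mathcal D(h^{-\theta})-\mathcal D(h^{-2})=o(\mathcal D(1/h))$, the controls in (6.9) satisfy $J(v_h)\le\inf(\mathrm P)+o(\mathcal D(1/h))$. By Theorem 5.1, a subsequence converges in $L^2(\Gamma)$ to an optimal control. This again contradicts Lemma 9.2. ∎

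**Example 9.3.** Assume (D), and take $[\alpha,\beta]=[0,2]$ and $L(x,y)=(1-y)_+^2$. For small $N$, every optimal control satisfies (9.2). Otherwise there would be $N_n\to0$ and optimal controls $\bar u_n$ with values in $\{0,2\}$. Comparison with the constant control $1$ gives
$$2\int_\Gamma\bar u_n=\int_\Gamma\bar u_n^2\le|\Gamma|,\qquad\int_\Omega(1-y_{\bar u_n})_+^2\to0.$$
By Theorem 5.1, a weak\* limit $u$ satisfies $y_u\ge1$, and hence $u\ge1$. This contradicts $\int_\Gamma u\le|\Gamma|/2$.

With this functional and small $N$, two coefficients illustrate the results.

- For $a(s)=\log(e+s)$ we have $\mathcal D(s)\sim1/\log s$. The error in the optimal value is $O(1/|\log h|)$, and the control error is at least $c|\log h|^{-1/2}$.
- If $b(s)=(\log s)^{-1/2}(\log\log s)^{-1}$ for large $s$, then $\mathcal D(s)=1/\log\log s$. The error in the optimal value has the exact order $1/\log|\log h|$, so (6.1) cannot be improved in general.

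## References

[1] M. Akman, J. Lewis, and A. Vogel, *On a theorem of Wolff revisited*, arXiv:2002.04677.

[2] M. Akman, J. Lewis, and A. Vogel, *Failure of Fatou type theorems for solutions to PDE of $p$-Laplace type in domains with flat boundaries*, arXiv:2109.04952.

[3] T. Apel, M. Mateos, J. Pfefferer, and A. Rösch, *Error estimates for Dirichlet control problems in polygonal domains: Quasi-uniform meshes*, Math. Control Relat. Fields, 8 (2018), pp. 217–245.

[4] E. Casas and V. Dhamo, *Error estimates for the numerical approximation of Neumann control problems governed by a class of quasilinear elliptic equations*, Comput. Optim. Appl., 52 (2012), pp. 719–756.

[5] E. Casas and L. A. Fernández, *Distributed control of systems governed by a general class of quasilinear elliptic equations*, J. Differential Equations, 104 (1993), pp. 20–47.

[6] E. Casas and J.-P. Raymond, *Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations*, SIAM J. Control Optim., 45 (2006), pp. 1586–1611.

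[7] E. Casas and F. Tröltzsch, *Numerical analysis of some optimal control problems governed by a class of quasilinear elliptic equations*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 771–800.

[8] K. Deckelnick, A. Günther, and M. Hinze, *Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains*, SIAM J. Control Optim., 48 (2009), pp. 2798–2819.

[9] L. Diening, C. Kreuzer, and S. Schwarzacher, *Convex hull property and maximum principle for finite element minimisers of general convex functionals*, Numer. Math., 124 (2013), pp. 685–700.

[10] E. B. Fabes, D. S. Jerison, and C. E. Kenig, *Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure*, Ann. of Math. (2), 119 (1984), pp. 121–141.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] J. L. Lewis, *Note on a theorem of Wolff*, in Holomorphic Functions and Moduli, Vol. I, Springer, New York, 1988, pp. 93–100.

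[13] G. M. Lieberman, *The natural generalization of the natural conditions of Ladyzhenskaya and Ural'tseva for elliptic equations*, Comm. Partial Differential Equations, 16 (1991), pp. 311–361.

[14] J. G. Llorente, J. J. Manfredi, and J.-M. Wu, *$p$-harmonic measure is not additive on null sets*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 4 (2005), pp. 357–373.

[15] S. May, R. Rannacher, and B. Vexler, *Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems*, SIAM J. Control Optim., 51 (2013), pp. 2585–2611.

[16] J. Pfefferer and B. Vexler, *Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains*, arXiv:2401.02399.

[17] T. H. Wolff, *Gap series constructions for the $p$-Laplacian*, J. Anal. Math., 102 (2007), pp. 371–394.

[18] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, Cambridge, 1959.
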